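\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\PJ}{\mathcal P^J_{\mathcal C}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

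\begin{document}
\begin{center}
\Large\bf The Iteration Complexity of Skew-Reflected\\ Non-Reversible Langevin Monte Carlo
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Skew-reflected non-reversible Langevin Monte Carlo (SRNLMC) samples a Gibbs distribution on a
bounded domain of $\R^d$ by discretizing an obliquely reflected diffusion. Du, Feng, Tu, Wang and
Zhu gave the complexity $\tO(d^{10}\rho_J^{-7}\eps^{-8})$ in $1$-Wasserstein distance, where
$\rho_J$ is the convergence rate of the diffusion. We prove that
$\tO(d^{3}\rho_J^{-2}\eps^{-2})$ iterations suffice in the stronger total variation distance, for
every Lipschitz anti-symmetric field $J$ and every domain with a $C^2$ boundary and a uniform ball
condition. If $J$ and the normal field have bounded second derivatives, then
$\tO(d^{2}\rho_J^{-2}\eps^{-2})$ iterations suffice. Neither the domain nor the potential has to be
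convex. We then show that the second bound is optimal up to logarithms in $d$, $\rho_J$ and $\eps$
simultaneously, whatever stepsize is used.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\cC\subset\R^d$ be a compact domain. The problem studied here is to draw a sample from
\begin{equation}
\pi(x)\propto\exp(-f(x)),\qquad x\in\cC,
\end{equation}
using the gradient of $f$. It arises, for example, in Bayesian inference with constrained parameters.

The basic method is projected Langevin Monte Carlo (PLMC), in which each Langevin step is followed
by the Euclidean projection $\mathcal P_\cC$. For convex $\cC$ and $f$, \cite{BEL} proved that
$\tO(d^{12}/\eps^{12})$ steps give error $\eps$ in total variation (TV), and \cite{Lehec} obtained
better bounds in Wasserstein distance. For non-convex $f$, \cite{Lam} obtained $\tO(d^4/\eps^4)$ in
the $1$-Wasserstein distance $\mathcal W_1$.

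To speed up the underlying diffusion, Du, Feng, Tu, Wang and Zhu \cite{DFT} added a field of
anti-symmetric matrices $J(x)$. Write $\nu$ for the inner unit normal of $\partial\cC$ and set
\[
b:=-(I+J)\nabla f,\qquad \gamma:=(I+J)\nu .
\]
Their \emph{skew-reflected non-reversible Langevin dynamics} (SRNLD) is
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sqrt2\,dW_t+\gamma(X_t)\,dL_t,\qquad X_t\in\cC,
\end{equation}
where $L$ is continuous, non-decreasing, and grows only when $X_t\in\partial\cC$. (They normalize
$\gamma$ to unit length, which only rescales $L$.) The corresponding algorithm, SRNLMC, is
\begin{equation}\label{eq:alg}
x_{k+1}=\PJ\big(x_k+\eta\,b(x_k)+\sqrt{2\eta}\,\xi_{k+1}\big),
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors and $\PJ$ moves an infeasible point to
$\partial\cC$ along $\gamma$. For convex $\cC$ and divergence-free $J$, \cite[Theorem 2.11]{DFT}
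states that
\begin{equation}\label{eq:mix}
\TV(\Law(X_t),\pi)\le\cK e^{-\rho_Jt}\qquad\text{for all $t\ge0$ and all starting points},
\end{equation}
with a rate $\rho_J$ at least as large as for $J=0$. Their main result on the algorithm
\cite[Theorem 2.24 and Corollary 2.25]{DFT} is a discretization error of order $\eta^{1/8}$ in
$\mathcal W_1$, with the iteration complexity\footnote{Optimizing the bound in
\cite[Theorem 2.24]{DFT} more carefully gives $d^3$ in place of $d^{10}$, with the same powers of
$\rho_J$ and $\eps$.}
\begin{equation}\label{eq:old}
\tO\big(d^{10}\rho_J^{-7}\eps^{-8}\big).
\end{equation}
Later work established large deviations for SRNLD when $J\nu=0$ \cite{WTWZ}, and a TV complexity
of order $d/\eps^{10}$ for a penalized non-reversible algorithm \cite{ADW}. We know of no
improvement of \eqref{eq:old}, and of no lower bound.

This paper determines the worst-case complexity of \eqref{eq:alg} in TV. The contributions are the
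following, where we take $\rho_J\le1$ to shorten the formulas.
\begin{itemize}
\item We show that the discretization error has order $\eta^{1/2}$ in TV, up to logarithms, and
grows only like the square root of the time horizon (Theorem~\ref{thm:disc}). For the same
algorithm and the same rate $\rho_J$, this replaces \eqref{eq:old} by
$\tO(d^3\rho_J^{-2}\eps^{-2})$ when $J$ is Lipschitz, and by
\[
\tO\big(d^{2}\rho_J^{-2}\eps^{-2}\big)
\]
when $J$ and $\nu$ have bounded second derivatives (Theorem~\ref{thm:main}). The bounds hold in TV,
hence also in $\mathcal W_1$. They need no convexity and no smallness of $J$, and the TV constants
do not depend on the diameter of $\cC$.
\item We construct smooth convex domains and linear divergence-free fields $J$ for which every
stepsize requires $\Omega(d^2\rho_J^{-2}\eps^{-2})$ iterations (Theorem~\ref{thm:lower}). In these
examples the skew-projection creates a spurious drift of size $d\sqrt\eta$ along the slowest
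direction. This drift is caused by $J$, and it accounts for the second factor $\rho_J^{-1}$.
\end{itemize}

The closest discretization results are these. Weak order $1/2$ for the projection scheme goes back
to \cite{CPS}, and other schemes for oblique reflection have weak order one \cite{BGT,LST}. These
results concern smooth test functions and do not track the dimension. For $J=0$, the recent paper
\cite{NWWZ} proves a $\mathcal W_1$ error of order $\sqrt\eta\log(1/\eta)$ for possibly non-convex
$C^5$ domains and $C^5$ potentials, with dimension-dependent constants. Under further geometric
and drift conditions it also gives $\tO(d^2/\eps^4)$ in $\mathcal W_2$.

Our upper bound starts from the auxiliary chain of \cite{BEL}, also used in \cite{DFT}, and steers
it towards the diffusion. Paying for such steering by Girsanov's theorem is the coupling of
\cite{ATW}, which was developed for unconstrained discretizations in \cite{AC}. The difficulty here
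is that oblique reflection can increase distances, even in a convex domain. We handle this by
separating normal and tangential errors in a moving frame. This is related to the matrix field of
\cite{LS} and, for Lipschitz $J$, to the excursion analysis of \cite{Bur}.

Section~\ref{sec:main} contains the upper bounds. Section~\ref{sec:proj} defines the
skew-projection, Section~\ref{sec:cont} gives an estimate for SRNLD near the boundary, and
Section~\ref{sec:disc} contains the discretization analysis and the iteration complexity. The lower
bound is proved in Section~\ref{sec:lower}.

\section{Main Results}\label{sec:main}

We write $|\cdot|$ for Euclidean and operator norms, and $\TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.
A single number $\Gamma\ge2$ bounds all the data, and $r:=1/\Gamma$. The first two assumptions are
always in force.

\begin{assumption}[Domain]\label{as:dom}
$\cC$ is the closure of a bounded connected open set with $C^2$ boundary. Every boundary point has
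an interior and an exterior tangent ball of radius $r$.
\end{assumption}

\begin{assumption}[Lipschitz conditions]\label{as:lip}
On $\cC$, the maps $\nabla f$ and $J=-J^\top$ are bounded by $\Gamma$ and are $\Gamma$-Lipschitz.
\end{assumption}

The third assumption is optional. It holds, for instance, for a constant $J$ on a ball.

\begin{assumption}[Second derivatives]\label{as:smooth}
$J$ is $C^2$ near $\cC$, and $\nu$ extends to a $C^2$ field $n$ near $\cC$. On $\cC$, the field $n$
is bounded by $\Gamma$ and $\Gamma$-Lipschitz, and $|\partial_i^2J|,|\partial_i^2n|\le\Gamma$ for
every $i$.
\end{assumption}

We put
\[
q:=1\quad\text{if Assumption~\ref{as:smooth} holds},\qquad q:=3/2\quad\text{otherwise}.
\]
In this section $C$ denotes constants of the form $c_1\Gamma^{c_2}$, with $c_1,c_2$ universal, that
may change from line to line.

\begin{remark}
The domain in \cite{DFT} is nominally convex and $C^1$. However, the constant $C_L$ in their final
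bound is defined in \cite[Lemma 2.17]{DFT} through a function $h\in C^\infty(\cC)$ with $h=0$ and
$\nabla h=\nu$ on $\partial\cC$, and such a function exists only if $\partial\cC$ is smooth.
Assumption~\ref{as:dom} makes the boundary regularity explicit. We claim nothing for domains of
unbounded curvature.
\end{remark}

\subsection{Skew-projection}\label{sec:proj}

Let $\mathsf d$ be the signed distance to $\partial\cC$, positive inside. On
$\{|\mathsf d|\le r/2\}$ it is $C^2$, with $|\nabla\mathsf d|=1$ and $|\nabla^2\mathsf d|\le2/r$.
Fix a smooth odd function $\chi$ with $0\le\chi'\le1$ and $|\chi''|\le8/r$, such that $\chi'=1$ on
$[0,r/4]$ and $\chi'=0$ on $[r/2,\infty)$. Then $\psi:=\chi(\mathsf d)\in C^2(\R^d)$ satisfies
\begin{equation}\label{eq:psi}
|\nabla\psi|\le1,\qquad|\nabla^2\psi|\le10\Gamma,\qquad
\psi=\mathsf d\ \text{ and }\ |\nabla\psi|=1\ \text{ on }\{|\psi|<r/4\}.
\end{equation}
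On $\partial\cC$ we have $\nabla\psi=\nu$. Anti-symmetry of $J$ gives $\langle\gamma,\nu\rangle=1$,
and $1\le|\gamma|\le2\Gamma$.

In \cite{DFT}, $\PJ$ is described as the projection onto $\partial\cC$ parallel to
$\gamma$.\footnote{We follow this description. The linear minimization displayed there, read
literally, does not return a point near its argument.} The direction can be evaluated at the
Euclidean projection or, as in \cite{BGT}, at the landing point. Our results cover both choices.

\begin{definition}\label{def:proj}
Let $r_0:=(100\Gamma^3)^{-1}$. A \emph{skew-projection} is a Borel map $\PJ:\R^d\to\cC$ that fixes
every point of $\cC$ and satisfies, for $y\notin\cC$:
\begin{enumerate}
\item[(i)] $\PJ(y)\in\partial\cC$ and $|\PJ(y)-y|\le4\Gamma\dist(y,\cC)$;
\item[(ii)] if $\dist(y,\cC)\le r_0$, then $\PJ(y)=y+a\gamma(x^*)$ for some $a\ge0$ and some
$x^*\in\{\mathcal P_\cC(y),\PJ(y)\}$.
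\end{enumerate}
\end{definition}

Such a map exists. If $s=\dist(y,\cC)\in(0,r_0]$ and $x^*=\mathcal P_\cC(y)$, then \eqref{eq:psi}
gives $\psi(y+2s\gamma(x^*))\ge s-80\Gamma^3s^2>0$, so the ray reaches $\partial\cC$ at some
$a\le2s$. For $s>r_0$ one may use a nearest point of $\cC$.

\subsection{Continuous-time analysis}\label{sec:cont}

Equation \eqref{eq:sde} has a weak solution, unique in law, because the domain is $C^2$, the drift
is bounded, and $\gamma$ is Lipschitz with $\langle\gamma,\nu\rangle=1$ \cite{SV}. Fix such a
solution $(X,W,L)$. By It\^o's formula,
\begin{equation}\label{eq:ito}
d\psi(X_t)=\mu_t\,dt+\sqrt2\,\langle\nabla\psi(X_t),dW_t\rangle+dL_t,\qquad|\mu_t|\le Cd .
\end{equation}
We need to know that $X_T$ is rarely close to the boundary, wherever it starts.

\begin{lemma}\label{lem:layer}
For all $T,a>0$,
\[
\PP\big(\psi(X_T)\le a\big)\le Ca\big(T^{-1/2}+d\log(1+T/a^2)\big).
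\]
\end{lemma}

\begin{proof}
Let $g(t,z):=av^{-1/2}e^{-z^2/(4v)}$ with $v:=a^2+T-t$. Then $\partial_tg+\partial_z^2g=0$,
$\partial_zg(t,0)=0$, and $|\partial_zg|+|z\,\partial_z^2g|\le Ca/v$. By \eqref{eq:ito}, the process
$g(t,\psi(X_t))$ has no local time term, and its drift is
$\mu_t\partial_zg+(|\nabla\psi(X_t)|^2-1)\partial_z^2g$. The second summand vanishes unless
$\psi(X_t)\ge r/4$, so the drift is at most $Cda/v$. Hence
\[
e^{-1/4}\,\PP(\psi(X_T)\le a)\le\E\,g(T,\psi(X_T))\le aT^{-1/2}+Cda\log(1+T/a^2).\qedhere
\]
\end{proof}

\subsection{Discretization analysis}\label{sec:disc}

\begin{theorem}\label{thm:disc}
Let $\eta\in(0,1]$, $K\ge1$, $T:=K\eta$ and $\Lambda:=1+\log(K/\eta)$. If $x_0=X_0\in\cC$, then
\begin{equation}\label{eq:disc}
\TV\big(\Law(x_K),\Law(X_T)\big)\le C\Lambda^7\Big(d^{\,q}\sqrt{\eta T}+d\sqrt\eta+K^{-1/2}\Big).
\end{equation}
\end{theorem}

The proof constructs a process $Y$ that has the law of the algorithm after a change of measure,
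stays within distance about $\sqrt\eta$ of $X$, and usually equals $X$ at time $T$. We first set up
the construction and then prove three lemmas.

\paragraph{Parameters.}
Three large constants $A$, $B$, $C_*$, each of the form $c_1\Gamma^{c_2}$, are chosen in this order.
Until the end of the proof of Lemma~\ref{lem:track}, constants $C$ do not depend on them. Since
$\TV\le1$, we may assume that
\begin{equation}\label{eq:wlog}
\Lambda^7\big(d\sqrt\eta+K^{-1/2}\big)\le1/C_* .
\end{equation}
Put $t_k:=k\eta$ and
\[
\delta:=\sqrt{\eta\Lambda},\qquad\omega(u):=\sqrt{\Lambda u}+d\cdot u,\qquad
h_0:=\lceil A\Lambda\rceil\eta,\qquad h:=2^{j_*}h_0,
\]
where $j_*$ is the largest integer for which $h\le(Bd^q\Lambda^5)^{-1}$. For large $C_*$,
\eqref{eq:wlog} gives $0\le j_*\le2\Lambda$, $h_0<T$, and
\begin{equation}\label{eq:small}
\omega(\eta)\le2\delta,\qquad A^2\sqrt d\,\delta\le1,\qquad Ae^{-\Lambda}\le1,\qquad
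A\Lambda\delta\le\sqrt{\Lambda h}.
\end{equation}
The choice of $h$ gives
\begin{equation}\label{eq:h}
\sqrt{d\Lambda h}\le B^{-1/2},\qquad\omega(h)\le2B^{-1/2}d^{\,1-q}\Lambda^{-2}.
\end{equation}
We cut time into windows, going backwards from $T$. Let
\[
h_j:=\min(2^jh_0,h),\qquad s_0:=T-h_0,\qquad s_{j+1}:=\max(s_j-h_j,0).
\]
For $s_j>0$, \emph{window $j$} is the interval $[s_{j+1},s_j]$. Its endpoints are grid times, and its
length is $h_j$ unless it starts at time $0$.

\paragraph{The steered chain.}
Define a right-continuous process $Y$, and $D:=Y-X$, by $Y_0=X_0$ and
\begin{equation}\label{eq:Y}
dY_t=(b(X_t)+\theta_t)\,dt+\sqrt2\,dW_t\ \text{ on }[t_k,t_{k+1}),\qquad
Y_{t_{k+1}}=\PJ(Y_{t_{k+1}-}).
\end{equation}
With $\tau:=\inf\{t\le s_0:|D_t|>A\delta\}$ and $\inf\emptyset=\infty$, the steering drift is
\[
\theta_t:=-\frac{\Lambda}{h_j}D_t\one_{\{t<\tau\}}\ \text{ on }[s_{j+1},s_j),\qquad
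\theta_t:=-\frac{1}{h_0}D_{s_0}\one_{\{\tau=\infty\}}\ \text{ on }[s_0,T].
\]
Between grid times \eqref{eq:Y} is a linear equation, so $Y$ is well defined and adapted. Since
$h_j\ge A\Lambda\eta$, we always have $|\theta_t|\le\delta/\eta$.

\paragraph{The frame.}
If $q=1$, let $n$ be the field in Assumption~\ref{as:smooth}. Otherwise let $n:=\nabla\psi$. For
$x\in\cC$ define a linear map $\Theta(x):\R^d\to\R^d\times\R$ by
\[
\Theta(x)v:=\big(v-\langle n(x),v\rangle(I+J(x))n(x),\ \langle n(x),v\rangle\big).
\]
Then $\Theta$ is bounded by $C$ and $C$-Lipschitz on $\cC$, and
\begin{equation}\label{eq:Theta}
|v|\le C|\Theta(x)v|\quad(x\in\cC),\qquad\Theta(x)\gamma(x)=(0,1)\quad(x\in\partial\cC).
\end{equation}
So, in this frame, a push along $\gamma$ changes only the last coordinate.

\paragraph{The good event.}
Let $M$ be a continuous martingale in a Euclidean space, started at $0$, whose quadratic variation
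has trace at most $v$. Then $\PP(\sup|M|\ge a)\le2e^{-a^2/(2v)}$ \cite{KS}; this follows from the
supermartingale $\cosh(\lambda|M_t|)\exp(-\lambda^2\operatorname{tr}\langle M\rangle_t/2)$. For each
pair of grid times $s<s'\le T$, apply this on $[s,s']$, with $a=4\sqrt{v\Lambda}$, to
\begin{gather*}
W_t-W_s,\qquad\int_s^t\langle\nabla\psi(X_u),dW_u\rangle,\qquad
\int_s^t\langle\nabla\psi(Y_u),dW_u\rangle,\\
\int_s^t\log\Big(1+\frac{\psi(X_u)}\delta\Big)\langle\nabla\psi(X_u),dW_u\rangle,\qquad
\sum_{i=1}^d\int_s^t\one_{\{u<\tau\}}\,\partial_i\Theta(X_u)D_u\,dW^i_u ,
\end{gather*}
the last one only if $q=1$. We take $v/(s'-s)$ equal to $d$, $1$, $1$, $\Lambda^2$ and
$CdA^2\delta^2$, respectively. Let $G$ be the event that none of these martingales reaches its level
$a$. Then $\PP(G^c)\le10K^2e^{-8\Lambda}\le\eta/K$.

Call a grid time $t_k$ \emph{active} if $\psi(X_{t_k})\le2A\delta$.

\begin{lemma}\label{lem:path}
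The following hold on $G$.
\begin{enumerate}
\item[(a)] For grid times $s<s'\le s+4h$ and $t\in[s,s']$,
\[
L_t-L_s+|\psi(X_t)-\psi(X_s)|\le C\omega(s'-s),\qquad|X_t-X_s|\le C\sqrt{d\Lambda(s'-s)}.
\]
\item[(b)] $\psi(Y_t)\ge-C\delta$ for all $t\le T$. Every jump of $Y$ has the form
$a_t\gamma(x_t^*)$, where $0\le a_t\le C\delta$, $x_t^*\in\partial\cC$ and
$|x^*_t-Y_t|\le C\delta$. The process $\bar L_t:=\sum_{u\le t}a_u$ increases by at most $C\omega(h)$
over each window.
\item[(c)] If $X$ touches $\partial\cC$ during $[t_k,t_{k+1}]$, or if $Y$ jumps at $t_{k+1}$ and
$|D_{t_{k+1}-}|\le A\delta$, then $t_k$ is active.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $[s,s']$ the drift and the martingale in \eqref{eq:ito} contribute at most $C\omega(s'-s)$.
Since $\psi(X)\ge0$ and $L$ grows only when $\psi(X)=0$, Skorokhod's lemma gives the first bound.
The second follows from \eqref{eq:sde}, because $\omega(u)\le2\sqrt{d\Lambda u}$ for
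$u\le4h\le1/d$.

(b) Between jumps, $\psi(Y)$ has martingale part $\sqrt2\int\langle\nabla\psi(Y),dW\rangle$ and a
drift bounded by $Cd+|\theta_t|$. Since $\psi(Y_{t_k})\ge0$, we get $\psi(Y_t)\ge-C\delta$ on
$[t_k,t_{k+1})$. Hence $\dist(Y_{t-},\cC)\le C\delta\le r_0$, and Definition~\ref{def:proj} gives the
form of the jumps, with $a_t\le4\Gamma\dist(Y_{t-},\cC)$. At a jump, $\psi(Y)$ increases by exactly
$\dist(Y_{t-},\cC)$ and lands at $0$. Consider a window $[s,s']$ up to its last jump. As
$\psi(Y_s)\ge0$, the sum of these distances is at most the absolute value of the continuous part of
the increment of $\psi(Y)$. That is at most
$C\omega(h)+\int_s^{s'}|\theta_t|\,dt\le C\omega(h)+A\Lambda\delta$. Now use \eqref{eq:small}.

(c) In both cases $\psi(X_t)\le A\delta$ for some $t\in[t_k,t_{k+1}]$, since $\psi$ is
$1$-Lipschitz. By (a), $\psi(X_{t_k})\le(A+C)\delta\le2A\delta$ for large $A$.
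\end{proof}

The next lemma controls the motion of the frame. It is the only place where the two values of $q$
are treated differently.

\begin{lemma}\label{lem:frame}
Let $[s,s']$ be a window. On $G$ there is a path $\hat X:[s,s']\to\cC$ such that
\begin{equation}\label{eq:hatX}
|\hat X_t-X_t|\le Cd^{\,q-1}\delta\qquad\text{for $t\in(t_k,t_{k+1}]\subset[s,s']$ with $t_k$ active},
\end{equation}
and, for $s\le t\le s'\wedge\tau$,
\begin{equation}\label{eq:product}
\Theta(\hat X_t)D_t=\Theta(\hat X_s)D_s+\int_{(s,t]}\Theta(\hat X_u)\,dD_u+I_t
\qquad\text{with}\quad|I_t|\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case $q=1$.} Take $\hat X=X$. Since $D$ has finite variation and $\Theta(X)$ is a continuous
semimartingale, $I_t=\int_s^t(d\Theta(X_u))D_u$. By It\^o's formula and
Assumption~\ref{as:smooth}, the drift of $\Theta(X)$ has norm at most $Cd$, and the coefficient of
$dL$ has norm at most $C$. The definition of $G$, Lemma~\ref{lem:path}(a) and \eqref{eq:h} give
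\[
|I_t|\le CA\delta\big(\sqrt{d\Lambda h}+\omega(h)\big)\le CAB^{-1/2}\delta,
\]
which is at most $\delta$ for large $B$.

\emph{Case $q=3/2$.} Now $\Theta$ is only Lipschitz, and we update the frame only at active times.
Let $s=\sigma_0<\sigma_1<\dots<\sigma_{i_*}=s'$, where the intermediate points are the active times
in $(s,s')$. Put $\hat X_s:=X_s$ and $\hat X_t:=X_{\sigma_i}$ on $(\sigma_i,\sigma_{i+1}]$.
Lemma~\ref{lem:path}(a) gives \eqref{eq:hatX}. With $g_i:=\sigma_{i+1}-\sigma_i$, summation by parts
gives
\begin{equation}\label{eq:I}
I_t=\sum_{s<\sigma_i<t}\big(\Theta(X_{\sigma_i})-\Theta(X_{\sigma_{i-1}})\big)D_{\sigma_i},
\qquad|I_t|\le CA\delta\sqrt{d\Lambda}\sum_i\sqrt{g_i}.
\end{equation}
We bound the last sum by an occupation integral. Let $F(z):=(z+\delta)\log(1+z/\delta)-z$. Then
$F'(z)=\log(1+z/\delta)$ lies in $[0,\Lambda]$ on the range of $\psi(X)$, $F'(0)=0$, and
$F''(z)=1/(z+\delta)$. Apply It\^o's formula to $F(\psi(X))$ on $[s,s']$. On $G$, the increment of
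$F(\psi(X))$, the first-order drift and the martingale are each at most $C\Lambda\omega(h)$ in
absolute value. So the same bound holds for $\int|\nabla\psi|^2/(\psi+\delta)\,dt$. Where
$|\nabla\psi|\ne1$ we have $\psi\ge r/4$. Therefore
\begin{equation}\label{eq:occ}
\int_s^{s'}\frac{dt}{\psi(X_t)+\delta}\le C\Lambda\omega(h).
\end{equation}
For $i\ge1$ the time $\sigma_i$ is active and $g_i\ge\eta$, so
$\psi(X_t)+\delta\le CA\omega(g_i)$ on $[\sigma_i,\sigma_{i+1}]$. If $d\sqrt{g_i}\le1$, then
$\omega(g_i)\le2\sqrt{\Lambda g_i}$, and hence
\[
\sqrt{g_i}\le CA\sqrt\Lambda\int_{\sigma_i}^{\sigma_{i+1}}\frac{dt}{\psi(X_t)+\delta}.
\]
Otherwise $\sqrt{g_i}\le d\cdot g_i$. Together with $g_0\le h$ and \eqref{eq:occ}, this gives
$\sum_i\sqrt{g_i}\le CA\Lambda^{3/2}\omega(h)$. By \eqref{eq:I} and \eqref{eq:h},
$|I_t|\le CA^2\sqrt d\,\Lambda^2\omega(h)\,\delta\le CA^2B^{-1/2}\delta$, which is at most $\delta$
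for large $B$.
\end{proof}

We can now show that $Y$ follows $X$ at a distance that contains no power of $d$.

\begin{lemma}\label{lem:track}
On $G$ we have $\tau=\infty$, that is, $|D_t|\le A\delta$ for all $t\le s_0$.
\end{lemma}

\begin{proof}
Fix a window $[s,s']=[s_{j+1},s_j]$ with $s\le\tau$, put $\lambda:=\Lambda/h_j$, and let
$t\in[s,s'\wedge\tau]$. The jumps of $D$ are at most $C\delta$, so $|D_t|\le2A\delta$. By
\eqref{eq:sde} and \eqref{eq:Y},
\[
dD_t=-\lambda D_t\,dt+\gamma(x^*_t)\,d\bar L_t-\gamma(X_t)\,dL_t .
\]
Write $(V_t,N_t):=\Theta(\hat X_t)D_t\in\R^d\times\R$. By Lemma~\ref{lem:path}(c), the bound
\eqref{eq:hatX} applies at every $t>s$ at which $X_t\in\partial\cC$ or $Y$ jumps. At such a time the
point where $\gamma$ is evaluated is within $CAd^{\,q-1}\delta$ of $\hat X_t$. So \eqref{eq:Theta}
and \eqref{eq:product} give
\begin{equation}\label{eq:VN}
(V_t,N_t)=(V_s,N_s)-\lambda\int_s^t(V_u,N_u)\,du+\big(0,\ (\bar L_t-\bar L_s)-(L_t-L_s)\big)+E_t,
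\end{equation}
where $|E_t|\le\delta+CAd^{\,q-1}\delta\,\omega(h)\le2\delta$ for large $B$, by
Lemma~\ref{lem:path} and \eqref{eq:h}.

We use the following elementary fact. If $y_t=y_{t'}-\lambda\int_{t'}^ty_u\,du+Z_t-Z_{t'}$ for
$t\ge t'$, with $y$ and $Z$ bounded and measurable, then
\begin{equation}\label{eq:ode}
y_t=e^{-\lambda(t-t')}y_{t'}+Z_t-\Big(e^{-\lambda(t-t')}Z_{t'}
+\lambda\int_{t'}^te^{-\lambda(t-u)}Z_u\,du\Big).
\end{equation}
The bracket is an average of earlier values of $Z$. Hence $E$ contributes at most $4\delta$ to
\eqref{eq:ode}, and a monotone part of $Z$ contributes with the sign of its increments. In
particular $|V_t|\le e^{-\lambda(t-s)}|V_s|+4\delta$.

For $N$ we use the boundary conditions. If $X_t\in\partial\cC$, then Taylor's formula gives
$-C\delta\le\psi(Y_t)\le\langle\nu(X_t),D_t\rangle+C|D_t|^2$. If $Y$ jumps at $t$, then
$Y_t\in\partial\cC$, and $0\le\psi(X_t)\le-\langle\nu(Y_t),D_t\rangle+C|D_t|^2$. In either case, for
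$t>s$, the quadratic term and the cost of replacing the normal by $n(\hat X_t)$ are at most
$CA^2\sqrt d\,\delta^2\le C\delta$. Thus, for $t>s$,
\begin{equation}\label{eq:sign}
N_t\ge-C\delta\ \text{ if }X_t\in\partial\cC,\qquad N_t\le C\delta\ \text{ if $Y$ jumps at $t$}.
\end{equation}
To bound $N_t$ from above, apply \eqref{eq:ode} from the last jump time $t'$ of $Y$ in $(s,t]$, or
from $t'=s$ if there is none. After $t'$ the process $\bar L$ is constant and $-L$ is non-increasing.
To bound $N_t$ from below, start from the last time in $(s,t]$ at which $X$ is on the boundary, or
from $s$. After that time $L$ is constant and $\bar L$ is non-decreasing. With \eqref{eq:sign} we get
$|N_t|\le e^{-\lambda(t-s)}|N_s|+C\delta$. By \eqref{eq:Theta},
\begin{equation}\label{eq:contract}
|D_t|\le C_1\big(e^{-\lambda(t-s)}|D_s|+\delta\big),\qquad s\le t\le s'\wedge\tau,
\end{equation}
where $C_1\ge1$ does not depend on $A$, $B$ or $C_*$.

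Choose $A\ge4C_1^2$ and go through the windows in the order of time. Suppose that $s\le\tau$ and
$|D_s|\le2C_1\delta$, which is true for $s=0$. Then \eqref{eq:contract} gives
$|D_t|\le3C_1^2\delta<A\delta$ on $[s,s'\wedge\tau]$. By right-continuity $|D_\tau|\ge A\delta$ if
$\tau<\infty$, so $\tau>s'$. Either $D_s=0$ or $e^{-\lambda(s'-s)}=e^{-\Lambda}\le1/A$. In both cases
\eqref{eq:contract} gives $|D_{s'}|\le2C_1\delta$, and the induction continues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
From now on $C$ may depend on $A$ and $B$. For $t\in[t_k,t_{k+1})$ let
$\beta_t:=b(X_t)-b(Y_{t_k})+\theta_t$, a bounded adapted process. Put
$M_t:=2^{-1/2}\int_0^t\langle\beta_u,dW_u\rangle$ and
$d\mathbb Q:=e^{-M_T-\langle M\rangle_T/2}\,d\PP$. Under $\mathbb Q$, the process
$\widetilde W:=W+2^{-1/2}\int_0^\cdot\beta_u\,du$ is a Brownian motion, and
\[
Y_{t_{k+1}}=\PJ\big(Y_{t_k}+\eta\,b(Y_{t_k})+\sqrt2\,(\widetilde W_{t_{k+1}}-\widetilde W_{t_k})\big).
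\]
So $Y_T$ has the law of $x_K$ under $\mathbb Q$. By the Burkholder--Davis--Gundy inequality in $L^1$,
\[
\TV(\PP,\mathbb Q)=\E\big(1-e^{-M_T-\langle M\rangle_T/2}\big)_+
\le\E|M_T|+\E\langle M\rangle_T^{1/2}\le C\,\E\langle M\rangle_T^{1/2}.
\]
Writing $\|\cdot\|_2$ for the norm of $L^2([0,T])$, we obtain
\begin{equation}\label{eq:split}
\TV(\Law(x_K),\Law(X_T))\le\PP(Y_T\ne X_T)+C\,\E\|\beta\|_2 .
\end{equation}
It matters that \eqref{eq:split} involves the first moment of $\|\beta\|_2$. Steering in the short
windows near $T$ is expensive, but it is rarely needed.

For $0\le j\le j_*$, let $H_j$ be the event that some grid time in $[T-4h_j,T)$ is active. On
$G\cap H_j$, Lemma~\ref{lem:path}(a) gives $\psi(X_T)\le C\omega(h_j)$. We claim that
\begin{equation}\label{eq:Hj}
\PP(G\cap H_j)\le C\sqrt{\Lambda h_j}\,\big(T^{-1/2}+d\Lambda\big).
\end{equation}
If $d\sqrt{h_j}\le1$, this is Lemma~\ref{lem:layer} with $a=C\sqrt{\Lambda h_j}$. Otherwise the
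right-hand side exceeds $1$.

Note that $s_{j+2}\ge T-4h_j$. On $G\setminus H_j$, Lemmas~\ref{lem:path}(c) and~\ref{lem:track}
show that neither $X$ nor $Y$ is pushed during $(s_{j+2},T]$. (After $s_0$ this follows step by step,
because $|D|$ decreases as long as there is no push.) If $s_{j+2}=0$, then $D\equiv0$. Otherwise
window $j+1$ multiplies $D$ by $e^{-\Lambda}$, and $|D|$ decreases afterwards. The last interval
brings $D$ linearly to $0$. Thus
\begin{equation}\label{eq:quiet}
\text{on }G\setminus H_j:\qquad|D_t|\le e^{-\Lambda}A\delta\ \text{ for }t\in[s_{j+1},T],\qquad
Y_T=X_T .
\end{equation}
In particular,
$\PP(Y_T\ne X_T)\le\PP(G^c)+\PP(G\cap H_0)\le C\Lambda^2(K^{-1/2}+d\sqrt\eta)$.

It remains to bound $\E\|\beta\|_2$, which we split into four contributions.
\begin{enumerate}
\item[(1)] Always $|\beta_t|\le C\delta/\eta$. So $G^c$ contributes at most $C\delta\sqrt T$.
\item[(2)] On $G$, $|b(X_t)-b(Y_{t_k})|\le C(|X_t-X_{t_k}|+|D_{t_k}|)\le C\sqrt d\,\delta$ for
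$t<s_0$, and this difference is at most $C$ afterwards. Its $L^2$ norm is at most
$C\delta\sqrt{dT}+C\delta$.
\item[(3)] The part of $\theta$ on the windows $j\ge j_*$ has $L^2$ norm at most
$(\Lambda/h)A\delta\sqrt T\le Cd^{\,q}\Lambda^6\delta\sqrt T$.
\item[(4)] On $G$, by \eqref{eq:quiet}, the part of $\theta$ on a window $j<j_*$ has $L^2$ norm at
most $C\Lambda\delta h_j^{-1/2}(\one_{H_j}+e^{-\Lambda})$. The same bound with $j=0$ holds on
$[s_0,T]$. By \eqref{eq:Hj}, each of these at most $3\Lambda$ intervals contributes at most
$C\Lambda^3(K^{-1/2}+d\sqrt\eta)$ in expectation.
\end{enumerate}
Adding these bounds in \eqref{eq:split} proves \eqref{eq:disc}.
\end{proof}

Theorem~\ref{thm:disc} does not use the invariance of $\pi$. Combining it with \eqref{eq:mix} gives
the iteration complexity.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:mix} holds with some $\cK\ge1$ and $\rho_J>0$. For $\eps\in(0,1/2)$ let
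\[
T_\eps:=\frac{\log(2\cK/\eps)}{\rho_J},\qquad
\Sigma:=d^{\,2q}T_\eps+d^2+\frac1{T_\eps},\qquad
\eta:=\frac{\eps^2}{C_2\,\Sigma\log^{14}(\Sigma/\eps)},
\]
where $C_2$ is a large enough constant, polynomial in $\Gamma$. Then, for every $x_0\in\cC$ and every
$K\ge T_\eps/\eta$,
\[
\TV(\Law(x_K),\pi)\le\eps,\qquad\mathcal W_1(\Law(x_K),\pi)\le\operatorname{diam}(\cC)\,\eps .
\]
In particular, for $\rho_J\le1$ the number of iterations is
\[
\tO\Big(\frac{d^{3}}{\rho_J^2\,\eps^2}\Big)\ \text{ in general},\qquad
\tO\Big(\frac{d^{2}}{\rho_J^2\,\eps^2}\Big)\ \text{ under Assumption~\ref{as:smooth}},
\]
where $\tO$ hides a polynomial in $\Gamma$ and in $\log(d\cK/(\rho_J\eps))$.
\end{theorem}

\begin{proof}
First let $K=\lceil T_\eps/\eta\rceil$, so that $T_\eps\le K\eta\le2T_\eps$. By \eqref{eq:mix},
$\TV(\Law(X_{K\eta}),\pi)\le\eps/2$. Since $T_\eps\le\Sigma$, we have
$\Lambda\le C\log(C_2)\log(\Sigma/\eps)$. The right-hand side of \eqref{eq:disc} is therefore at
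most $C\Lambda^7\sqrt{\eta\Sigma}\le C\log^7(C_2)\,C_2^{-1/2}\eps$, which is at most $\eps/2$ for
large $C_2$. The resulting bound is uniform in $x_0$, so the Markov property extends it to all larger
$K$. Finally, $\mathcal W_1\le\operatorname{diam}(\cC)\,\TV$.
\end{proof}

\begin{remark}[Stochastic gradients]
Suppose that $\nabla f(x_k)$ in \eqref{eq:alg} is replaced by a conditionally unbiased estimate,
independent of $\xi_{k+1}$, with error at most $\sigma$. This is the variant used in the experiments
of \cite{DFT}. A known Gaussian mixture comparison (\cite{DNR}, \cite[Proposition 2.5]{NWWZ})
applies. If $Z,Z'$ are independent copies of the error in $b$, the relative entropy of one step with
respect to the exact step is at most
$\log\E e^{\eta\langle Z,Z'\rangle/2}\le C\eta^2\sigma^4$, by Hoeffding's lemma. By the chain rule
and Pinsker's inequality, \eqref{eq:disc} then holds with the extra term $C\sigma^2\sqrt{\eta T}$. So
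Theorem~\ref{thm:main} is unchanged as long as $\sigma^2\le d$.
\end{remark}

\section{A Worst-Case Example}\label{sec:lower}

In this section $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{thm:lower}
There are universal constants $\Gamma,c,C$ with the following property. For every odd $d\ge C$ and
every $\ell\ge C$, there are a smooth convex body $\cC\subset\R^d$ of diameter at most $3\ell$ and a
linear divergence-free field $J$ such that, with $f=0$,
Assumptions~\ref{as:dom}--\ref{as:smooth} hold and:
\begin{enumerate}
\item[(i)] SRNLD satisfies \eqref{eq:mix} with $\cK=Cd\ell$ and $\rho_J=c/\ell^2$.
\item[(ii)] Let $0<\eps\le c$, and take any skew-projection and any stepsize $\eta>0$. If
$\TV(\Law(x_K),\pi)\le\eps$ for every starting point, then
\[
K\ge c\,d^2\ell^4/\eps^2 .
\]
\end{enumerate}
\end{theorem}

By (i) and Theorem~\ref{thm:main}, $\tO(d^2\ell^4/\eps^2)$ iterations suffice in these examples. So
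the bound $d^2\rho_J^{-2}\eps^{-2}$ is attained, up to logarithms. Taking $\ell$ fixed gives the lower
bound $d^2/\eps^2$ on domains of bounded diameter.

\subsection{Construction and continuous-time analysis}

Let $d=2m+1$, and write $x=(z,v)$ with $z\in\R$ and $v=(y,w)\in\R^m\times\R^m$. Fix a smooth convex
function $\kappa$ that vanishes on $(-\infty,0]$ and has $\kappa(1)=1$. Set
\[
\varrho:=|w|^2/4,\qquad F:=|y|^2+\varrho+\kappa(|z|-\ell),\qquad\cC:=\{F\le1\},\qquad
\cD:=\{v:|y|^2+\varrho\le1\}.
\]
Thus $\cC$ is the cylinder $[-\ell,\ell]\times\cD$ with two caps of length $1$, and $\pi$ is uniform on
$\cC$. With $e$ the unit vector in the $z$ direction, set
\[
\phi(v):=\tfrac12\big(|y|^2-|w|^2\big),\qquad J:=e\,\nabla\phi^\top-\nabla\phi\,e^\top,\qquad
\zeta(x):=z-\phi(v).
\]
The field $J$ is linear and $1$-Lipschitz, with $|J|\le2$ on $\cC$. It is divergence-free because
$\phi$ is harmonic and does not depend on $z$. Away from the caps, $\zeta(X_t)$ has neither drift nor
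reflection term. We will see that $\zeta(x_k)$ drifts upwards.

On $\cC$ the first three derivatives of $F$ are bounded by $C$ as multilinear forms. Also
$|\nabla F|\ge1/4$ on $\{1/2\le F\le1\}$, because there either $|y|^2+\varrho\ge1/4$ or
$\kappa'\ge\kappa\ge1/4$. So the curvatures of $\partial\cC$ are at most $C$, and Blaschke's rolling
theorem gives Assumption~\ref{as:dom}. Multiplying $-\nabla F/|\nabla F|$ by a fixed cutoff function
of $F$ gives the field $n$ of Assumption~\ref{as:smooth}. Hence $\Gamma$ is universal.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
All data are smooth. For $t>0$ the density $p_t$ of $X_t$ with respect to $\pi$ is a positive
classical solution of $\partial_tp=\nabla\cdot((I+J)\nabla p)$, with
$\langle(I+J)\nabla p,\nu\rangle=0$ on $\partial\cC$. By anti-symmetry,
$\frac{d}{dt}\int p\log p\,d\pi=-\int|\nabla p|^2/p\,d\pi$. The uniform measure on a convex body
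satisfies the log-Sobolev inequality
$\int p\log p\,d\pi\le C\operatorname{diam}(\cC)^2\int|\nabla p|^2/p\,d\pi$ \cite{FK}. So relative
entropy decays at rate $c/\ell^2$.

To handle a point mass start, let $\alpha\in(0,1/2]$ and $u:=(c\alpha/d)^4$. By
Lemma~\ref{lem:layer} with $a=u^{1/3}$ and Doob's inequality, $X$ touches $\partial\cC$ during
$[1-u,1]$ with probability at most $Cd\,u^{1/4}\le\alpha$. Otherwise
$X_1=X_{1-u}+\sqrt2(W_1-W_{1-u})$. Hence $\Law(X_1)$ is within $\alpha$ in TV of a law with Lebesgue
density at most $2u^{-d/2}$. Since $\cC$ has volume at most $4^d\ell$, that law has relative entropy
at most $Cd\log(d\ell/\alpha)$. Pinsker's inequality gives
\[
\TV(\Law(X_{1+t}),\pi)\le\alpha+C\sqrt{d\log(d\ell/\alpha)}\;e^{-ct/\ell^2}.
\]
Taking $\alpha=\frac12e^{-t/\ell^2}$ and decreasing $c$ proves (i).
\end{proof}

\subsection{Discretization analysis}

Assume the hypothesis of Theorem~\ref{thm:lower}(ii). The transition kernel of the chain dominates a
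multiple of Lebesgue measure on $\cC$, so it has an invariant law $\pi_\eta$. Starting the chain
from $\pi_\eta$ shows that
\begin{equation}\label{eq:bias}
\TV(\pi_\eta,\pi)\le\eps .
\end{equation}
We study one stationary step:
\[
x\sim\pi_\eta,\qquad\tilde x:=x+\sqrt{2\eta}\,\xi,\qquad x':=\PJ(\tilde x)\sim\pi_\eta,\qquad
S:=\dist(\tilde x,\cC).
\]
Tildes and primes on $z,v,y,w,\varrho$ refer to $\tilde x$ and $x'$.

By convexity, a point within $\sqrt\eta$ of $\partial\cC$ leaves $\cC$ with probability at least $1/5$.
The sections of $\cC$ in the variable $y$ are balls of radius at most $1$, so such points have
$\pi$-measure at least $1-e^{-m\sqrt\eta}$. On the other hand,
$\PP(S>0)\le\pi_\eta(\partial\cC)\le\eps$. With \eqref{eq:bias} this gives
$1-e^{-m\sqrt\eta}\le6\eps$, and so
\begin{equation}\label{eq:first}
d\sqrt\eta\le C\eps .
\end{equation}
Our aim is to improve \eqref{eq:first} by a factor $\ell$.

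Let $\cG:=\{\sqrt{2\eta}\,|\xi|\le r_0/(1+4\Gamma)\}$. On $\cG$ the points $x,\tilde x,x'$ are within
$1/100$ of each other. Since $d\eta\le\sqrt\eta$, we have $\E(\sqrt\eta|\xi|)^{16}\le C\eta^4$, and
hence $\E[(1+\sqrt\eta|\xi|)^4;\cG^c]\le C\eta^4$. Each test function $g$ used below satisfies
$|\nabla g(x+o)|+d^{-1}|\Delta g(x+o)|\le C(1+|o|)^2$ for $x\in\cC$ and $o\in\R^d$. For such $g$,
the identity $\E g(x')=\E g(x)$, the heat equation and Definition~\ref{def:proj}(i) give
\begin{equation}\label{eq:stat}
\E\big[g(\tilde x)-g(x');\cG\big]=\int_0^\eta\E\big[\Delta g(x+\sqrt{2u}\,\xi);\cG\big]\,du+O(\eta^4).
\end{equation}

\begin{lemma}\label{lem:moments}
$\E S\le Cd\eta$, $\ \PP(S>0)\le Cd\sqrt\eta$, $\ \E S^2\le Cd\eta^{3/2}$ and
$\E S^4\le Cd\eta^{5/2}$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:stat} with $g=-\psi$. By convexity,
$\E[S\mid x]\ge c\sqrt\eta$ for $x\in\partial\cC$. So
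$\PP(S>0)\le\pi_\eta(\partial\cC)\le C\,\E S/\sqrt\eta$, which is the second bound.

Next, $\PP(S>0\mid x)\le3/4$ for every $x\in\cC$. Indeed, $|\xi|^2\le20d$ with probability at least
$0.95$. On that event, \eqref{eq:psi} and \eqref{eq:first} show that $\tilde x\in\cC$ if
$\psi(x)\ge r/4$, or if $\psi(x)<r/4$ and $\langle\nabla\psi(x),\xi\rangle\ge1/2$. The last
inequality has probability above $0.3$.

If $Z\ge0$ and $\PP(Z>0)\le3/4$, then $\E Z^2\le4\operatorname{Var}Z$ by Cauchy--Schwarz. Given $x$,
the variable $S$ is a $\sqrt{2\eta}$-Lipschitz function of $\xi$ whose gradient vanishes almost
everywhere on $\{S=0\}$. The Gaussian Poincar\'e inequality, applied to $S$ and to $S^2$, gives
$\E[S^2\mid x]\le8\eta\,\PP(S>0\mid x)$ and $\E[S^4\mid x]\le32\eta\,\E[S^2\mid x]$.
\end{proof}

We now compute the skew-projection on the event $\cG\cap\{S>0,\ |\tilde z|\le\ell-1\}$. On the
lateral boundary $\nu\perp e$ and $\gamma=\nu+\langle\nabla\phi,\nu\rangle e$, and neither vector
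depends on $z$. So both choices of $x^*$ in Definition~\ref{def:proj} give
\[
v'=\mathcal P_\cD(\tilde v),\qquad z'=\tilde z+\langle\nabla\phi(v'),v'-\tilde v\rangle .
\]
Write $\tilde v-v'=t\,(y',w'/4)$ with $t\ge0$. Since $|y'|^2=1-\varrho'$, we have
$S^2=t^2(1-3\varrho'/4)$, so $S\le t\le2S$. Also $\tilde\varrho=(1+t/4)^2\varrho'$, which gives
\begin{equation}\label{eq:rho}
\tfrac12S\varrho'\le\tilde\varrho-\varrho'\le CS .
\end{equation}
Because $\phi$ is a quadratic form,
$\zeta(x')-\zeta(\tilde x)=\phi(\tilde v-v')=\frac12t^2(1-5\varrho'/4)$. Therefore
\begin{equation}\label{eq:zeta}
S^2\Big(\frac1{16}-\one_{\{\varrho'\ge0.7\}}\Big)\le\zeta(x')-\zeta(\tilde x)\le S^2 .
\end{equation}
Both \eqref{eq:rho} and \eqref{eq:zeta} hold trivially when $S=0$.

Under $\pi$ the variable $\varrho$ is typically near $1/2$, so \eqref{eq:zeta} suggests a positive
drift. The bound \eqref{eq:bias} alone does not prove this, because the event $\{S>0\}$ has
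probability at most $\eps$. We use \eqref{eq:stat} instead. Fix a smooth $\varphi:\R\to[0,1]$ that
equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$, and put
$\Phi:=\varphi(\tilde z/\ell)\one_\cG$.

\begin{lemma}\label{lem:drift}
$\E\big[\Phi\,(\zeta(x')-\zeta(\tilde x))\big]\ge c\,d\eta^{3/2}$.
\end{lemma}

\begin{proof}
We apply \eqref{eq:stat} to $g=\varphi(z/\ell)\Psi(\varrho)$ for two fixed functions $\Psi$. Since
$|z'-\tilde z|\le CS$ and $\E S\le Cd\eta$, the left-hand side of \eqref{eq:stat} equals
\begin{equation}\label{eq:lhs}
\E\big[\Phi\,(\Psi(\tilde\varrho)-\Psi(\varrho'))\big]+O(d\eta/\ell).
\end{equation}

First let $\Psi(\varrho)=\varrho$. Then
$\Delta g=\frac m2\varphi(z/\ell)+\ell^{-2}\varphi''(z/\ell)\varrho$. We have
$\pi(|z|\le\ell/8)\ge1/9$, so \eqref{eq:bias} gives
\begin{equation}\label{eq:middle}
\pi_\eta(|z|\le\ell/8)\ge1/10 .
\end{equation}
Hence the right-hand side of \eqref{eq:stat} is at least $cd\eta$. For large $\ell$, \eqref{eq:rho}
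and \eqref{eq:lhs} give $\E[\Phi S]\ge cd\eta$. By Cauchy--Schwarz and Lemma~\ref{lem:moments},
\begin{equation}\label{eq:good}
\E[\Phi S^2]\ge\frac{(\E[\Phi S])^2}{\PP(S>0)}\ge c\,d\eta^{3/2}.
\end{equation}

Next let $\Psi$ be smooth and non-decreasing, zero on $(-\infty,0.6]$, constant on $[3,\infty)$, with
$\Psi'\ge1$ on $[0.7,2]$. On $\cG$,
$|\Delta g(x+\sqrt{2u}\,\xi)|\le Cd\,\one_{\{\varrho(x)\ge0.55\}}$. Under $\pi$ and given $z$, the
vector $(y,w/2)$ is uniform in a ball of radius at most $1$. So $\varrho$ is bounded above by a
$\mathrm{Beta}(m/2,m/2)$ variable, and Chebyshev's inequality gives $\pi(\varrho\ge0.55)\le C/d$.
Put $\alpha:=\eps+1/d+1/\ell$. Then \eqref{eq:bias}, \eqref{eq:stat}, \eqref{eq:rho} and
\eqref{eq:lhs} give $\E[\Phi S;\varrho'\ge0.7]\le C\alpha\,d\eta$. By H\"older's inequality and
Lemma~\ref{lem:moments},
\begin{equation}\label{eq:bad}
\E[\Phi S^2;\varrho'\ge0.7]\le(C\alpha\,d\eta)^{2/3}(\E S^4)^{1/3}\le C\alpha^{2/3}d\eta^{3/2}.
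\end{equation}
We may take $\alpha$ below any universal constant. The lemma then follows from \eqref{eq:zeta},
\eqref{eq:good} and \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
\emph{The stepsize must be small.} Apply \eqref{eq:stat} to $g=U(\zeta)$, where
$U'=\varphi(\cdot/\ell)$. On $\cG$, both $\zeta(x')$ and $\zeta(\tilde x)$ are within $3$ of
$\tilde z$. If $|\tilde z|>\ell-1$, then $g(x')=g(\tilde x)$ and $\Phi=0$. Otherwise the mean value
theorem and \eqref{eq:zeta} give
$g(x')-g(\tilde x)=\Phi\,(\zeta(x')-\zeta(\tilde x))+O(S^2/\ell)$. By Lemmas~\ref{lem:moments}
and~\ref{lem:drift}, for large $\ell$,
\begin{equation}\label{eq:push}
\E[g(x')-g(\tilde x);\cG]\ge c\,d\eta^{3/2}.
\end{equation}
Since $\zeta$ is harmonic, $\Delta g=\ell^{-1}\varphi'(\zeta/\ell)(1+|v|^2)$. Fix a vector $o$ with
$|o|\le1$. For each $v\in\cD$, the function $z\mapsto\Delta g((z,v)+o)$ is supported in $[-\ell,\ell]$
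and has integral zero. Hence $\int\Delta g(x+o)\,\pi(dx)=0$. The integrand is bounded by $C/\ell$, so
\eqref{eq:bias} gives $|\int\Delta g(x+o)\,\pi_\eta(dx)|\le C\eps/\ell$. Conditioning on $\xi$ in
\eqref{eq:stat} and comparing with \eqref{eq:push}, we get
$cd\eta^{3/2}\le C\eta\eps/\ell+C\eta^4$. The last term is absorbed by the left-hand side, so
\begin{equation}\label{eq:second}
d\sqrt\eta\le C\eps/\ell .
\end{equation}

\emph{The horizon must be long.} Start the chain from $\pi_\eta$ conditioned on
$\{|z|\le\ell/8\}$. By \eqref{eq:middle}, $\Law(x_k)\le10\pi_\eta$ for every $k$. Now let
$g=\varphi(\zeta/\ell)$, so that $g(x_0)=1$. Since $\Delta g=\ell^{-2}\varphi''(\zeta/\ell)(1+|v|^2)$,
each Gaussian step changes the expectation of $g$ by at most $C\eta/\ell^2$. By \eqref{eq:zeta},
Lemma~\ref{lem:moments} and \eqref{eq:second}, each skew-projection changes it by at most
\[
10\,\E|g(x')-g(\tilde x)|\le C\,\E S^2/\ell+C\eta^4\le C\eta/\ell^2 .
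\]
Thus $\E g(x_K)\ge1-CK\eta/\ell^2$. Integrating first in $z$ gives $\int g\,d\pi\le1/2$, so the
hypothesis gives $\E g(x_K)\le1/2+\eps$. Hence $K\eta\ge c\ell^2$. With \eqref{eq:second}, this gives
$K\ge cd^2\ell^4/\eps^2$.
\end{proof}

\section{Conclusion}

When $J$ and the normal field have bounded second derivatives, the worst-case iteration complexity of
SRNLMC in total variation is $d^2\rho_J^{-2}\eps^{-2}$, up to logarithms. For Lipschitz $J$ the same
powers of $\rho_J$ and $\eps$ are optimal, and we do not know whether the extra factor $d$ in our upper
bound is needed. The lower bound concerns this algorithm, total variation and a state-dependent $J$. It
leaves open the best dependence on $\rho_J$ for constant $J$. Oblique reflection in domains with
corners is not covered by our arguments.

\end{document}
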